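\documentclass[10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{A sharp threshold for interaction tests built from sums of Kronecker products of bounded kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A kernel on an $n$-fold Cartesian product is a test for an interaction measure if it detects every probability whose interaction is nonzero. It is characteristic of order $k$ if it detects every nonzero signed measure whose marginals in fewer than $k$ variables vanish. Guella showed that, for a single Kronecker product, the two properties agree for the Lancaster interaction $\Lambda_k^n$ and, when $k=n$, for the Streitberg interaction $\Sigma$. We determine how far this extends, for bounded continuous positive definite kernels on Polish spaces and $2\le k\le n$. The equivalence holds for every sum of at most $k$ Kronecker products. If at least $k$ of the spaces are infinite, it fails for some sum of $k+1$. Every test for $\Sigma$ is a test for $\Lambda_n^n$, but on $n\ge4$ infinite spaces a sum of $n+1$ products can be a test for $\Lambda_n^n$ and not for $\Sigma$. The proofs identify the positive multiples of an interaction with a convex cone, and construct sums of $n+1$ products whose null space is a single line.
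\end{abstract}

\tableofcontents

\section{Introduction}

Distance covariance \citep{Szekely2007,Lyons2013} and the Hilbert-Schmidt Independence Criterion \citep{Gretton2005} measure dependence by evaluating the quadratic form of a kernel at $P-P_1\times P_2$. With more variables this signed measure is replaced by an interaction, usually that of \citet{Lancaster1969} or of \citet{Streitberg1990}; see \citet{Sejdinovic2013} and \citet{Liu2023}. For any interaction $T$, the basic requirement on a kernel $K$ on $\X_n=X_1\times\dots\times X_n$ is
\begin{equation}\label{test}
\int_{\X_n}\int_{\X_n}K\,dT[P]\,dT[P]>0\quad\text{for every probability $P$ with }T[P]\ne0.
\end{equation}
When it holds, we call $K$ a \emph{test} for $T$.

Since $T$ is nonlinear, \citet{Guella2024} works with a linear condition instead. Let $\M_k$ be the space of signed measures whose marginals in fewer than $k$ variables vanish. It contains his generalized Lancaster interaction $\Lambda_k^n[P]$, which is $P-\prod_iP_i$ for $k=2$ and the classical Lancaster interaction for $k=n$. The space $\M_n$ also contains the Streitberg interaction $\Sigma[P]$. We call $K$ \emph{characteristic of order $k$} if
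\begin{equation}\label{char}
\int_{\X_n}\int_{\X_n}K\,d\mu\,d\mu>0\quad\text{for every nonzero }\mu\in\M_k.
\end{equation}

His theory of positive definite independent (PDI) kernels is motivated by the observation that \eqref{char}, although formally stronger, is often equivalent to \eqref{test}. He proves this for radial kernels in all dimensions and discrete measures \citep{Guella2025}, and for a Kronecker product of $n$ kernels \citep[Corollaries 46 and 49]{Guella2024}. He conjectures the same behavior for the commonly used families. For independence and a single product, the closest earlier results are in \citet{Lyons2013}, \citet{Szabo2018} and \citet{Guella2023}. We know of no earlier kernel that satisfies \eqref{test} and not \eqref{char}, or that is a test for one of $\Lambda_n^n$, $\Sigma$ and not for the other.

In this paper we find the exact number of Kronecker products at which the equivalence breaks. Let $2\le k\le n$, let the $X_i$ be Polish spaces, and let all kernels be bounded, continuous and positive definite.
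\begin{enumerate}
\item[$(a)$] A sum of at most $k$ Kronecker products is a test for $\Lambda_k^n$ if and only if it is characteristic of order $k$. For $k=n$, both are equivalent to being a test for $\Sigma$ (Corollary \ref{fewcor}).
\item[$(b)$] If at least $k$ of the spaces are infinite, some sum of $k+1$ Kronecker products is a test for $\Lambda_k^n$, and for $\Sigma$ when $k=n$, without being characteristic of order $k$ (Theorem \ref{fail}). If fewer than $k$ are infinite, no kernel has this behavior (Corollary \ref{easy}).
\item[$(c)$] Every test for $\Sigma$ is a test for $\Lambda_n^n$. If $n\ge4$ and all the spaces are infinite, the converse fails for some sum of $n+1$ Kronecker products (Corollary \ref{LS}).
\end{enumerate}
For example, on $\R\times\R$ a sum of three products can detect every dependence and still assign distance zero to two different laws with the same marginals. A sum of two products cannot. In support of Guella's conjecture, the equivalence does hold for all translation invariant kernels on Euclidean spaces, and for every kernel if only finitely supported measures are considered.

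In Section \ref{prelim} we fix the notation and place both interactions in a family indexed by sets of partitions.

In Section \ref{cones} we show that the positive multiples of the measures $T[P]$ form a convex cone, described by a domination of the negative part by product measures. This is the source of the gap between \eqref{test} and \eqref{char}.

In Section \ref{few} we prove $(a)$ by matching summands with coordinates. The idea of annihilating different summands in different coordinates comes from the counting bound for unextendible product bases \citep{Bennett1999}.

In Section \ref{many} we prove $(b)$ and $(c)$, and classify the implications between tests of the same order on infinite spaces. Section \ref{discussion} discusses the scope of the results.

Appendix \ref{app} contains the main construction, in which $n+1$ tensor products of subspaces determine an $n$-linear form up to a scalar. The bilinear case is akin to the transitive families of subspaces of \citet{Halmos1970} and \citet{Harrison1971}, but no result on those is used.

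\section{Preliminaries and Notation}\label{prelim}

Throughout, $2\le k\le n$, $[n]=\{1,\dots,n\}$, and each $X_i$ is a Polish space with at least two points. A \emph{kernel} is a bounded continuous real positive definite kernel. A \emph{measure} is a finite signed Borel measure, and $\mu(f)=\int f\,d\mu$. Products of measures are written with $\times$ or $\prod$. Tensor products of function spaces are algebraic, and are regarded as spaces of functions with the supremum norm. Table \ref{notation} lists the main symbols.

\begin{table}[ht]
\centering
\caption{Main notation}\label{notation}
\begin{tabular}{ll}
$\X_F$, $\mu_F$ & The product $\prod_{i\in F}X_i$ and the marginal of $\mu$ on it.\\
$\M_k$ & Measures on $\X_n$ with $\mu_F=0$ whenever $|F|\le k-1$.\\
$\N(K)$ & Null space of the kernel $K$ (Subsection \ref{null}).\\
$K_W$ & Kernel built from a space of functions $W$ (Equation \eqref{KW}).\\
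$\mathcal L_k$, $\mathcal S$ & Lancaster and Streitberg families of partitions (Subsection \ref{inter}).\\
$T_\I$ & Interaction of a family $\I$ (Definition \ref{adm}).\\
$\C_\I$ & Cone of a family $\I$ (Definition \ref{conedef}).
\end{tabular}
\end{table}

\subsection{Kernels and their null spaces}\label{null}

The null space $\N(K)$ is the set of measures with $\iint K\,d\mu\,d\mu=0$. By the Kernel Mean Embedding Theorem \citep[Theorem 1 and Equation 6]{Guella2024}, it is the annihilator of the reproducing kernel Hilbert space $\mathcal H_K$. Thus it is a vector space, and $\N(K+K')=\N(K)\cap\N(K')$.

The Kronecker product of kernels $K_i$ on $X_i$ is $(\bigotimes_iK_i)(x,y)=\prod_iK_i(x_i,y_i)$. Its Hilbert space is the completed tensor product of the $\mathcal H_{K_i}$ \citep[Theorem 13]{Berlinet2004}, so
\begin{equation}\label{prodnull}
\mu\in\N\Big(\bigotimes_iK_i\Big)\iff\mu\text{ vanishes on }\bigotimes_i\mathcal H_{K_i}.
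\end{equation}
If $W\subset C_b(X)$ has at most countable dimension, choose a spanning sequence with $\|w_s\|\le1$ and put $K_W(x,y)=\sum_{s\ge1}2^{-s}w_s(x)w_s(y)$. Expanding the double integral as a sum of squares gives
\begin{equation}\label{KW}
\mu\in\N\Big(\bigotimes_iK_{W_i}\Big)\iff\mu\text{ vanishes on }\bigotimes_iW_i.
\end{equation}

Embed $X_i$ in the Hilbert cube and let $\mathcal A_i$ be the space of polynomials in the coordinates. It has at most countable dimension and separates points. By the Stone-Weierstrass theorem, a measure on $\X_F$ that vanishes on $\bigotimes_{i\in F}\mathcal A_i$ is zero.

\begin{remark}\label{pdi}
If $K=\sum_j\bigotimes_iK_{ji}$, then $(-1)^kK$ is an $n$-symmetric PDI$_k$ kernel in the sense of \citet{Guella2024}. For $k=n$, put
\[
\gamma_{ji}(x,y)=\tfrac12K_{ji}(x,x)+\tfrac12K_{ji}(y,y)-K_{ji}(x,y),\qquad\mathfrak I=\sum_j\bigotimes_i\gamma_{ji}.
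\]
The $\gamma_{ji}$ are conditionally negative definite, and $\mathfrak I$ is a bounded PDI$_n$ kernel that vanishes on the extended diagonal. The forms of $(-1)^n\mathfrak I$ and $K$ agree on $\M_n$. Hence \eqref{char} says that $\mathfrak I$ is PDI$_n$-Characteristic.
\end{remark}

\subsection{Partitions and probability interactions}\label{inter}

For partitions of $[n]$, write $\pi\le\sigma$ if $\pi$ refines $\sigma$. Let $|\pi|$ be the number of blocks, and let $\supp\pi$ be the union of the blocks with at least two elements. For a probability $P$, put
\[
P_\pi=\prod_{B\in\pi}P_B,\qquad\Sigma_\sigma[P]=\prod_{B\in\sigma}\Sigma[P_B],
\]
where $\Sigma$ is the Streitberg interaction and $\Sigma[P_i]=P_i$. If $\mathfrak m$ is the M\"obius function of the partition lattice, the moment-cumulant relations \citep{Streitberg1990} read
\begin{equation}\label{mobius}
\Sigma_\sigma[P]=\sum_{\pi\le\sigma}\mathfrak m(\pi,\sigma)P_\pi,\qquad P_\pi=\sum_{\sigma\le\pi}\Sigma_\sigma[P].
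\end{equation}
For $|B|\ge2$, all proper marginals of $\Sigma[P_B]$ vanish \citep[Lemma 8]{Guella2024}. Consequently
\begin{equation}\label{marg}
(\Sigma_\sigma[P])_F=0\quad\text{unless }\supp\sigma\subset F.
\end{equation}
The generalized Lancaster interaction is
\[
\Lambda_k^n[P]=P+\sum_{j=0}^{k-1}(-1)^{k-j}\binom{n-j-1}{n-k}\sum_{|F|=j}P_F\times\prod_{i\notin F}P_i.
\]

Interactions obtained by M\"obius inversion over subfamilies of partitions are studied in \citet{Liu2023}; see also \citet{Guella2026}. We use the following ones.

\begin{definition}\label{adm}
Let $\mathcal L_k=\{\sigma:|\supp\sigma|\le k-1\}$. A set of partitions $\I$ is \emph{admissible of order $k$} if it contains $\mathcal L_k$, is closed under refinement, and all blocks of its members have at most $k-1$ elements. Its interaction is
\[
T_\I[P]=P-\sum_{\sigma\in\I}\Sigma_\sigma[P]=\sum_{\sigma\notin\I}\Sigma_\sigma[P].
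\]
\end{definition}

The smallest admissible family of order $k$ is $\mathcal L_k$. The largest one of order $n$ is the set $\mathcal S$ of all partitions with at least two blocks, and $T_{\mathcal S}=\Sigma$.

\begin{lemma}\label{basic}
If $\I$ is admissible of order $k$, then $T_\I[P]\in\M_k$. Moreover, $T_{\mathcal L_k}=\Lambda_k^n$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{marg}, since $|\supp\sigma|\ge k$ for $\sigma\notin\I$. For the second, \eqref{mobius} gives $P_F\times\prod_{i\notin F}P_i=\sum_{\supp\sigma\subset F}\Sigma_\sigma[P]$. So in $P-\Lambda_k^n[P]$, a partition with $|\supp\sigma|=g$ has coefficient zero if $g\ge k$. If $g\le k-1$, its coefficient is
\[
\sum_{j=g}^{k-1}(-1)^{k-1-j}\binom{n-j-1}{n-k}\binom{n-g}{j-g}
=\sum_{j=g}^{k-1}\binom{k-1-n}{k-1-j}\binom{n-g}{j-g}=1,
\]
by Vandermonde's identity.
\end{proof}

\section{The cone of an interaction}\label{cones}

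In this section $\I$ is admissible of order $k$, and $\mu^-$ denotes the negative part of $\mu$. The next definition is in the spirit of the marginally delimited measures of \citet[Definition 22]{Guella2024}, but it bounds the measure itself and only on one side.

\begin{definition}\label{conedef}
The set $\C_\I$ consists of those $\mu\in\M_k$ for which $\mu^-$ is bounded above by a finite sum of measures $\prod_{B\in\pi}\nu_B$, where $\pi\in\I$ and the $\nu_B$ are nonnegative measures on $\X_B$.
\end{definition}

This is a convex cone, and among families of order $k$ it increases with $\I$. Discard the zero terms of the dominating sum, and let $R$ be that sum normalized to a probability. (If no term remains, take any $R$.) Each $\nu_B$ is at most a multiple of $R_B$. Hence $\mu\in\M_k$ belongs to $\C_\I$ if and only if
\begin{equation}\label{dom}
\mu^-\le M\sum_{\pi\in\I}R_\pi\quad\text{for some probability $R$ and some }M>0.
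\end{equation}

\begin{theorem}\label{cone}
The following conditions are equivalent for a measure $\mu$ on $\X_n$:
\begin{enumerate}
\item[$(i)$] There are $c>0$ and a probability $P$ with $T_\I[P]=c\mu$.
\item[$(ii)$] $\mu\in\C_\I$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{mobius} and closure under refinement, $T_\I[P]=P-\sum_{\pi\in\I}a_\pi P_\pi$ for some real $a_\pi$. Its negative part is at most $\sum_\pi|a_\pi|P_\pi$. With Lemma \ref{basic}, this shows that $(i)$ implies $(ii)$.

Conversely, assume \eqref{dom}. We first find a probability with zero interaction that dominates a positive multiple of every $R_\pi$, $\pi\in\I$. For $\varepsilon>0$ let
\[
Q=\sum_{\sigma\in\I}\varepsilon^{n-|\sigma|}\Sigma_\sigma[R]=\sum_{\pi\in\I}q_\pi R_\pi,\qquad
q_\pi=\sum_{\sigma\in\I,\ \sigma\ge\pi}\mathfrak m(\pi,\sigma)\varepsilon^{n-|\sigma|}.
\]
A partition strictly coarser than $\pi$ has fewer blocks, so $q_\pi=\varepsilon^{n-|\pi|}(1+O(\varepsilon))$. Fix $\varepsilon$ so small that every $q_\pi$ is positive.

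Let $1\le|B|\le k-1$. Every partition supported in $B$ belongs to $\I$, so \eqref{marg} gives
\[
Q_B=\sum_{\sigma\text{ partition of }B}\ \prod_{A\in\sigma}\varepsilon^{|A|-1}\Sigma[R_A].
\]
In particular $Q_i=R_i$, and $Q$ is a probability. Comparing with \eqref{mobius} for $Q_B$, induction on $|B|$ gives $\Sigma[Q_B]=\varepsilon^{|B|-1}\Sigma[R_B]$. Therefore $\sum_{\sigma\in\I}\Sigma_\sigma[Q]=Q$.

By \eqref{dom}, $P=Q+c\mu$ is a probability for small $c>0$. It has the same marginals as $Q$ in at most $k-1$ variables. Thus $\Sigma_\sigma[P]=\Sigma_\sigma[Q]$ for $\sigma\in\I$, and $T_\I[P]=P-Q=c\mu$.
\end{proof}

\begin{corollary}\label{crit}
A kernel $K$ is a test for $T_\I$ if and only if $\N(K)\cap\C_\I=\{0\}$. Hence, for admissible families $\I\subset\J$ of order $k$,
\[
\text{characteristic of order }k\ \Rightarrow\ \text{test for }T_\J\ \Rightarrow\ \text{test for }T_\I\ \Rightarrow\ \text{test for }\Lambda_k^n.
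\]
\end{corollary}

Next we give two situations in which these implications can be reversed. The second uses the Fourier argument of \citet{Sriperumbudur2010}, and the kernel in it need not be a product.

\begin{corollary}\label{easy}
A test $K$ for $\Lambda_k^n$ is characteristic of order $k$ in each of the following cases:
\begin{enumerate}
\item[$(i)$] At most $k-1$ of the spaces $X_i$ are infinite.
\item[$(ii)$] Each $X_i$ is a Euclidean space and $K(x,y)=\psi(x-y)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In case $(i)$, let $D$ index the infinite spaces. Any $|\mu|$ is at most the product of $|\mu|_D$ with the counting measures of the other spaces. So $\C_{\mathcal L_k}=\M_k$.

In case $(ii)$, let $\Omega$ be the union of the support of the Bochner measure of $\psi$ and the set of frequencies $(\omega_1,\dots,\omega_n)$ with at most $k-1$ nonzero components. This set is closed and symmetric, and $\N(K)\cap\M_k$ consists of the measures whose Fourier transform vanishes on $\Omega$. If that space is nonzero, some $\omega$ lies outside $\Omega$. Let $\varphi$ be a product of Fej\'er densities whose Fourier transform has sufficiently small support. Then $\cos\langle\omega,x\rangle\varphi(x)\,dx$ is a nonzero element of $\N(K)\cap\C_{\mathcal L_k}$, so $K$ is not a test.
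\end{proof}

\begin{remark}
Applied on a finite grid, Theorem \ref{cone} shows that every finitely supported $\mu\in\M_k$ is a positive multiple of $T_\I[P]$ for a finitely supported $P$. So for finitely supported measures, \eqref{test} and \eqref{char} are equivalent for every kernel. In that setting this answers the question left after Corollary 45 of \citet{Guella2024}.
\end{remark}

\subsection{Measures outside the cone}

On infinite spaces, the cone $\C_\I$ determines the family $\I$.

\begin{lemma}\label{sing}
Suppose that all $X_i$ are infinite, and let $\pi$ be any partition of $[n]$. There is $\mu^\pi\in\M_n$, of total variation $2^n$, such that for every admissible family $\I$:
\begin{enumerate}
\item[$(i)$] If $\pi\in\I$, both $\mu^\pi$ and $-\mu^\pi$ belong to $\C_\I$.
\item[$(ii)$] If $\pi\notin\I$, neither of them does.
\end{enumerate}
The same two relations hold for $\mu^\pi+\theta$, whenever $\theta\in\M_n$ and $|\theta|$ is bounded above by a product of nonnegative measures on the $X_i$.
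\end{lemma}

\begin{proof}
Let $p=|\pi|$. In each $X_i$ choose pairwise distinct points $a_i(t,s)$, $b_i(t,s)$, for $t\ge1$ and $1\le s\le4^t$. Put
\[
\eta_{B,t}=4^{-t}\sum_{s=1}^{4^t}\prod_{i\in B}\big(\delta_{a_i(t,s)}-\delta_{b_i(t,s)}\big),\qquad
\mu^\pi=\sum_{t\ge1}2^{-t}\prod_{B\in\pi}\eta_{B,t}.
\]
Then $\mu^\pi\in\M_n$, its total variation is $2^n$, and $|\mu^\pi|\le\prod_{B\in\pi}\big(\sum_t2^{-t/p}|\eta_{B,t}|\big)$. This proves $(i)$.

Let $\pi\notin\I$, and suppose that $\mu\in\{\mu^\pi,-\mu^\pi\}$ satisfies \eqref{dom}. Fix $t$ and put $m=4^t$. For $s=(s_B)_{B\in\pi}\in[m]^\pi$, let $x(s)$ have $i$th coordinate $a_i(t,s_B)$, where $i\in B$. If $\mu=\mu^\pi$, use $b_1$ instead of $a_1$ in the first coordinate. Then $\mu^-$ has mass $2^{-t}m^{-p}$ at each $x(s)$.

Take $\rho\in\I$. Since $\pi\not\le\rho$, there is a block $F$ of $\rho$ such that some block of $\pi$ meets both $F$ and $F^c$. If $u$ blocks of $\pi$ meet $F$ and $u'$ meet $F^c$, then $u+u'\ge p+1$. Write $R_\rho=R_F\times R'$. Each value of $x(s)_F$ arises from $m^{p-u}$ indices $s$, and each value of $x(s)_{F^c}$ from $m^{p-u'}$. By the Cauchy-Schwarz inequality,
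\[
\sum_sR_\rho(\{x(s)\})^{1/2}\le\big(m^{p-u}m^{p-u'}\big)^{1/2}\le m^{(p-1)/2}.
\]
Now evaluate \eqref{dom} at $x(s)$, take square roots and sum over $s$. We get
\[
2^{-t/2}m^{p/2}\le\sqrt M\,|\I|\,m^{(p-1)/2},
\]
that is, $2^{t/2}\le\sqrt M\,|\I|$. This is false for large $t$, which proves $(ii)$.

The last statement holds because $\C_\I$ is a convex cone that contains $\theta$ and $-\theta$.
\end{proof}

\section{Sums of at most $k$ Kronecker products}\label{few}

With few summands, any null measure can be exchanged for one that lies in the smallest cone.

\begin{theorem}\label{fewthm}
Let $K=\sum_{j=1}^r\bigotimes_{i=1}^nK_{ji}$ with $r\le k$. If $\N(K)\cap\M_k\ne\{0\}$, then this space contains a nonzero finite sum of measures $\nu_D\times\prod_{i\notin D}\nu_i$ with $|D|\le k-1$. In particular, $\N(K)\cap\C_{\mathcal L_k}\ne\{0\}$.
\end{theorem}

\begin{proof}
Say that the summand $j$ is \emph{adjacent} to the coordinate $i$ if $\N(K_{ji})$ contains a nonzero measure of total mass zero. If it is not adjacent, then $\dim\N(K_{ji})\le1$.

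Choose a nonzero $\mu\in\N(K)\cap\M_k$ of the form $\nu\times\prod_{i\in S}b_i$, with $b_i$ a measure on $X_i$, for which $|S|$ is as large as possible. The set $S$ may be empty. Let $\Phi_i$ be the span of the spaces $\N(K_{ji})$ with $j$ not adjacent to $i$, together with $b_i$ if $i\in S$. It is finite dimensional. Let $\Phi_i^\perp$ be its annihilator in $C_b(X_i)$. We claim that
\begin{equation}\label{claim}
\mu(g_1\otimes\dots\otimes g_n)=0\quad\text{whenever }g_i\in\Phi_i^\perp\text{ for at least $k$ indices }i.
\end{equation}

Suppose that \eqref{claim} fails for some $g_1,\dots,g_n$, and let $D$ be a set of $k$ indices with $g_i\in\Phi_i^\perp$. Then $D\cap S=\emptyset$. For $J\subset[r]$, let $\Gamma(J)$ be the set of $i\in D$ adjacent to some $j\in J$. Choose $J$ that maximizes $|J|-|\Gamma(J)|$, taking $J=\emptyset$ if the maximum is zero. Either $\Gamma(J)=\emptyset$ or $|\Gamma(J)|<|J|\le k$. So $G=D\setminus\Gamma(J)$ is nonempty.

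By maximality, every $J'\subset[r]\setminus J$ has at least $|J'|$ adjacent coordinates in $G$. Hall's marriage theorem gives an injection $j\mapsto i(j)$ from $[r]\setminus J$ to $G$ with $j$ adjacent to $i(j)$. For $i\in G$, choose a nonzero measure $b_i$ of total mass zero, with $b_i\in\N(K_{ji})$ if $i=i(j)$. Define a nonzero measure $\mu'$ by
\[
\mu'(f_1\otimes\dots\otimes f_n)=\prod_{i\in G}b_i(f_i)\cdot\mu\Big(\bigotimes_{i\in G}g_i\otimes\bigotimes_{i\notin G}f_i\Big).
\]

We check that $\mu'\in\M_k$. Suppose that at most $k-1$ of the $f_i$ are nonconstant. If some $f_i$ with $i\in G$ is constant, then $b_i(f_i)=0$. Otherwise, the function integrated against $\mu$ depends on at most $k-1$ variables. In both cases the value is zero.

We check that $\mu'\in\N(K)$, using \eqref{prodnull}. For $j\notin J$, the factor $b_{i(j)}$ annihilates $\mathcal H_{K_{j,i(j)}}$. For $j\in J$ and $i\in G$, we have $\N(K_{ji})\subset\Phi_i$. Suppose that $\mu$ vanishes on a tensor product of function spaces whose $i$th factor is $\mathcal H_{K_{ji}}$. Fixing functions in the other factors produces a measure on $X_i$ that lies in $\N(K_{ji})$, and so annihilates $g_i$. Thus that factor may be replaced by $\R g_i$. Doing this for each $i\in G$ shows that $\mu'$ vanishes on $\bigotimes_i\mathcal H_{K_{ji}}$.

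But $\mu'$ has a separate factor in every coordinate of $S\cup G$. This contradicts the choice of $S$, and proves \eqref{claim}.

Let $(\lambda_{is})_s$ be a basis of $\Phi_i$, choose $f_{is}\in C_b(X_i)$ dual to it, and put $\Pi_if=\sum_s\lambda_{is}(f)f_{is}$. Then $f-\Pi_if\in\Phi_i^\perp$, so \eqref{claim} gives
\[
\mu\Big(\bigotimes_if_i\Big)=\sum_{|D|\le k-1}\mu\Big(\bigotimes_{i\in D}(f_i-\Pi_if_i)\otimes\bigotimes_{i\notin D}\Pi_if_i\Big).
\]
After expanding the differences, the right side is the integral of $\bigotimes_if_i$ against a finite sum of measures $\nu_D\times\prod_{i\notin D}\lambda_{is_i}$ with $|D|\le k-1$. Hence $\mu$ equals that sum.
\end{proof}

Together with Corollary \ref{crit}, this gives the positive half of the threshold.

\begin{corollary}\label{fewcor}
For a sum $K$ of at most $k$ Kronecker products, the following conditions are equivalent:
\begin{enumerate}
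\item[$(i)$] $K$ is characteristic of order $k$.
\item[$(ii)$] $K$ is a test for $\Lambda_k^n$.
\item[$(ii')$] When $k=n$, $K$ is a test for $\Sigma$.
\end{enumerate}
\end{corollary}

\section{Sums of $k+1$ Kronecker products}\label{many}

Theorem \ref{fewthm} restricts the null spaces of sums of $n$ products. With one more summand, the null space can be a line through almost any element of $\M_n$.

\begin{theorem}\label{line}
Suppose that all $X_i$ are infinite. Let $\mu_0\in\M_n$ and $\varepsilon>0$. There are $\theta\in\M_n$ and probabilities $p_i$ on $X_i$ with $|\theta|\le\varepsilon\prod_ip_i$, and a kernel
\[
K=\sum_{j=0}^n\bigotimes_{i=1}^nK_{ji}\quad\text{with}\quad\N(K)=\R(\mu_0+\theta).
\]
Each factor $K_{ji}$ has the form $K_W$ for a space $W$ that separates points.
\end{theorem}

\begin{proof}
Theorem \ref{subspaces} of the Appendix provides $\theta$ and point separating spaces $W_{ji}$ of countable dimension with the following property: an element of $\M_n$ vanishes on all the spaces $\bigotimes_iW_{ji}$ if and only if it is a multiple of $\mu_0+\theta$.

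Let $K_{ji}=K_{\R1+W_{ji}}$. By \eqref{KW}, $\N(K)\cap\M_n=\R(\mu_0+\theta)$. It remains to show that $\N(K)\subset\M_n$.

Let $\lambda\in\N(K)$ be nonzero, and let $F$ be minimal with $\lambda_F\ne0$. Then $F\ne\emptyset$, because $\lambda(1)=0$. All proper marginals of $\lambda_F$ vanish, and $\lambda_F$ annihilates $\bigotimes_{i\in F}W_{ji}$ for every $j$. If $F\ne[n]$, the measures $\lambda_F\times\prod_{i\notin F}b_i$, with each $b_i$ of total mass zero, would lie in $\N(K)\cap\M_n$. They span an infinite dimensional space, which is impossible. Thus $F=[n]$ and $\lambda\in\M_n$.
\end{proof}

\begin{theorem}\label{fail}
Suppose that at least $k$ of the $X_i$ are infinite. There is a sum of $k+1$ Kronecker products that is a test for $T_\I$ for every admissible $\I$ of order $k$, and is not characteristic of order $k$.
\end{theorem}

\begin{proof}
We may assume that $X_1,\dots,X_k$ are infinite. On $\X_k$, apply Lemma \ref{sing} to the partition with one block, and then Theorem \ref{line} with $\varepsilon=1$. We obtain a sum $K'$ of $k+1$ products with $\N(K')=\R\mu$. Here $\mu\ne0$, all proper marginals of $\mu$ vanish, and neither $\mu$ nor $-\mu$ lies in the cone $\C_{\mathcal S}$ of $\X_k$. If $k=n$, Corollary \ref{crit} finishes the proof.

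If $k<n$, let $K=K'\otimes\bigotimes_{i>k}K_{\mathcal A_i}$, which is again a sum of $k+1$ products. By \eqref{KW}, $\lambda\in\N(K)$ if and only if the measure $f\mapsto\lambda(f\otimes g)$ is a multiple of $\mu$ for every $g\in\bigotimes_{i>k}\mathcal A_i$. Choose $f_0\in C_b(\X_k)$ with $\mu(f_0)=1$ and define $\eta(g)=\lambda(f_0\otimes g)$. The multiple must be $\eta(g)$, so $\lambda=\mu\times\eta$. Hence
\[
\N(K)=\{\mu\times\eta:\eta\text{ a measure on }X_{k+1}\times\dots\times X_n\}\subset\M_k,
\]
and $K$ is not characteristic of order $k$.

Suppose that $\mu\times\eta\in\C_\I$ with $\eta\ne0$. The marginal of $(\mu\times\eta)^-$ on $\X_k$ is $\eta^+(1)\mu^-+\eta^-(1)\mu^+$. Every partition in $\I$ cuts $[k]$ into at least two parts, because its blocks have at most $k-1$ elements. Taking marginals in Definition \ref{conedef} therefore puts $\mu$ or $-\mu$ in the cone $\C_{\mathcal S}$ of $\X_k$, a contradiction. By Corollary \ref{crit}, $K$ is a test for $T_\I$.
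\end{proof}

The same construction shows that Corollary \ref{crit} lists all the implications between tests of a given order.

\begin{theorem}\label{class}
Suppose that all $X_i$ are infinite, and let $\I,\J$ be admissible of order $k$. The following conditions are equivalent:
\begin{enumerate}
\item[$(i)$] $\I\subset\J$.
\item[$(ii)$] Every test for $T_\J$ is a test for $T_\I$.
\item[$(iii)$] Every test for $T_\J$ that is a sum of $n+1$ Kronecker products is a test for $T_\I$.
\end{enumerate}
\end{theorem}

\begin{proof}
Relation $(i)$ implies $(ii)$ by Corollary \ref{crit}, and $(ii)$ implies $(iii)$. If $(i)$ fails, take $\pi\in\I\setminus\J$ and apply Theorem \ref{line} to $\mu^\pi$ with $\varepsilon=1$. By Lemma \ref{sing}, the line $\N(K)$ lies in $\C_\I$ and meets $\C_\J$ only at zero. So $K$ is a test for $T_\J$ and not for $T_\I$.
\end{proof}

\begin{corollary}\label{LS}
Every test for $\Sigma$ is a test for $\Lambda_n^n$. If $n\ge4$ and all $X_i$ are infinite, some sum of $n+1$ Kronecker products is a test for $\Lambda_n^n$ and not for $\Sigma$. No sum of at most $n$ products has this property.
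\end{corollary}

\begin{proof}
We have $\mathcal L_n\subset\mathcal S$, and for $n\ge4$ the partition $\{\{1,2\},\{3,\dots,n\}\}$ belongs to $\mathcal S\setminus\mathcal L_n$. Apply Corollary \ref{crit}, Theorem \ref{class} and Corollary \ref{fewcor}.
\end{proof}

\section{Discussion and Future Work}\label{discussion}

\textbf{Products of tests:} Guella's product theorem \citep[Theorem 48]{Guella2024} assumes that the factors are characteristic. It would not be enough to assume that they are tests. Let $\kappa$ be the identity kernel on $\{0,1\}$. The measures on $\X_n\times\{0,1\}$ with vanishing proper marginals are exactly the measures $\mu\times(\delta_0-\delta_1)$ with $\mu\in\M_n$. By Corollary \ref{easy}$(i)$, $K\otimes\kappa$ is a test for $\Lambda_{n+1}^{n+1}$ if and only if $K$ is characteristic of order $n$. Thus the characteristic kernels are precisely the tests that survive the addition of one binary variable.

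\textbf{Scope of the examples:} The kernels of Section \ref{many} come from an induction and have no closed form, so they do not contradict a conjecture about commonly used families. For $k=n$, Remark \ref{pdi} turns them into sums of products of bounded, point separating, conditionally negative definite kernels. For $k<n$ they are $n$-symmetric, but we do not claim that they are complete $n$-symmetric in the sense of \citet[Definition 30]{Guella2024}.

\textbf{Unbounded kernels:} We have not proved Corollary \ref{fewcor} for unbounded factors. A null measure of one summand may then fail to integrate the others, and the exchange in Theorem \ref{fewthm} would need moment conditions.

\appendix

\section{Multilinear forms determined by $n+1$ products of subspaces}\label{app}

In this appendix all $X_i$ are infinite. Fix $o_i\in X_i$, and let $V_i=\{f\in C_b(X_i):f(o_i)=0\}$, an infinite dimensional space. Our goal is the following result.

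\begin{theorem}\label{subspaces}
Let $\mu_0\in\M_n$ and $\varepsilon>0$. There are $\theta\in\M_n$ and probabilities $p_i$ with $|\theta|\le\varepsilon\prod_ip_i$, and point separating subspaces $W_{ji}\subset V_i$ of countable dimension, $0\le j\le n$, $1\le i\le n$, such that
\[
\Big\{\lambda\in\M_n:\lambda\text{ vanishes on }\sum_{j=0}^n\bigotimes_{i=1}^nW_{ji}\Big\}=\R(\mu_0+\theta).
\]
\end{theorem}

The measure and the subspaces are built together. A \emph{configuration} consists of a measure $\mu\in\M_n$, finite dimensional spaces $E_i\subset V_i$, and subspaces $W_{0i},\dots,W_{ni}$ of $E_i$, such that:
\begin{itemize}
\item the sum $W_i=W_{0i}+\dots+W_{ni}$ is direct for each $i$;
\item $\mu$ vanishes on $\bigotimes_iW_{ji}$ for each $j$.
\end{itemize}
Write $E_{-i}=\bigotimes_{l\ne i}E_l$, and let $\mu(f,\cdot)$ be the functional $g\mapsto\mu(f\otimes g)$ on $E_{-i}$. Tensor factors are always placed in their own coordinates, whatever the order in which they are written.

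A \emph{step} first adds to $\mu$ an element of $\M_n$, possibly zero, that vanishes on $\bigotimes_lE_l$. It then adjoins one function $v\in V_i\setminus E_i$ to $E_i$, and possibly to one of the $W_{ji}$. We keep the same letters for the updated objects. Two facts will be used without further mention:
\begin{itemize}
\item A step does not change the values of $\mu$ on the previous space $\bigotimes_lE_l$.
\item Since $v\notin E_i$, the sum $W_i$ stays direct, and no element of the previous $E_i\setminus W_i$ enters $W_i$.
\end{itemize}

The new functions come from the next lemma.

\begin{lemma}\label{moves}
Fix a configuration, a coordinate $i$ and $\delta>0$.
\begin{enumerate}
\item[$(i)$] For $u\in E_i$ there is $u'\in V_i\setminus E_i$ with $\|u'-u\|<\delta$ and $\mu(u',\cdot)=\mu(u,\cdot)$ on $E_{-i}$. We call $u'$ a \emph{copy} of $u$.
\item[$(ii)$] For every linear functional $\ell$ on $E_{-i}$ there are $w\in V_i\setminus E_i$ and $\vartheta\in\M_n$ such that $\vartheta$ vanishes on $\bigotimes_lE_l$,
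\[
(\mu+\vartheta)(w,\cdot)=\ell\ \text{ on }E_{-i},\qquad|\vartheta|\le\delta\prod_lq_l
\]
for some probabilities $q_l$. We may require $w$ to vanish outside a prescribed infinite open set $U\subset X_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
The functions in $V_i$ that vanish outside $U$ form an infinite dimensional space, and $\mu(f,\cdot)=0$ on $E_{-i}$ amounts to finitely many linear conditions. So some such $f\notin E_i$ satisfies them. For $(i)$, take $u'=u+tf$ with $t>0$ small.

For $(ii)$, note that the measures $\delta_x-\delta_{o_l}$ span the dual of any finite dimensional subspace of $V_l$. Thus some finite combination $a$ of the $\delta_x-\delta_{o_i}$ vanishes on $E_i$ and has $a(f)=1$. Likewise, some finite combination $b$ of the products $\prod_{l\ne i}(\delta_{x_l}-\delta_{o_l})$ induces $\ell$. Take $\vartheta=t\,a\times b$ and $w=f/t$. Since $a\times b$ is finitely supported, the bound on $|\vartheta|$ holds for small $t>0$.
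\end{proof}

Only relation $(ii)$ will change the measure. On its $s$th use in the whole construction we take $\delta=\varepsilon2^{-ns}$. The total change $\theta=\sum_s\vartheta_s$ then belongs to $\M_n$ and satisfies
\begin{equation}\label{theta}
|\theta|\le\varepsilon\prod_{l=1}^n\Big(\sum_s2^{-s}q_{l,s}\Big).
\end{equation}

The next lemma is where the number $n+1$ appears. Its induction removes one coordinate and one summand at a time. An empty tensor product is $\R$.

\begin{lemma}\label{key}
Fix a configuration. Let $F\subset[n]$ and $C\subset\{0,\dots,n\}$ with $|C|=|F|+1$. For $l\notin F$ let $\xi_l\in E_l\setminus W_l$, and put $\xi=\bigotimes_{l\notin F}\xi_l$. Write $\widetilde W_{jl}=W_{jl}$ for $l\in F$, and $\widetilde W_{jl}=W_{jl}+\R\xi_l$ for $l\notin F$. Assume that
\begin{equation}\label{star}
\mu\text{ vanishes on }\bigotimes_{l=1}^n\widetilde W_{jl}\quad\text{for every }j\in C.
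\end{equation}
Let $u=\bigotimes_{l\in F}u_l$, with $u_l\in E_l$ and $\mu(u\otimes\xi)=0$, and let $\delta>0$. Then finitely many steps, which enlarge $W_{jl}$ only for $j\in C$ and $l\in F$, lead to a configuration that satisfies \eqref{star} and
\[
\operatorname{dist}\Big(u,\ \sum_{j\in C}\bigotimes_{l\in F}W_{jl}\Big)<\delta.
\]
\end{lemma}

\begin{proof}
We use induction on $m=|F|$. For $m=0$ there is nothing to do. Let $m\ge1$, relabel so that $F=[m]$, fix $c\in C$ and put $C'=C\setminus\{c\}$.

First replace $u_1,\dots,u_m$, one after another, by copies, which are adjoined only to the spaces $E_l$. This preserves $\mu(u\otimes\xi)=0$ and can be made to move $u$ by less than $\delta/2$. From now on $u_l\notin W_l$ for all $l\in F$.

For $i=1,\dots,m$ in turn, we will construct $w_i\in W_{ci}$. Put
\[
\xi_i=u_i-w_i,\qquad\rho_i=w_1\otimes\dots\otimes w_{i-1}\otimes u_{i+1}\otimes\dots\otimes u_m.
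\]
Stage $i$ will preserve \eqref{star} and achieve
\begin{equation}\label{stage}
\mu(w_i\otimes\rho_i\otimes\xi)=0,\qquad
\operatorname{dist}\Big(\xi_i\otimes\rho_i,\ \sum_{j\in C'}\bigotimes_{l\in F}W_{jl}\Big)<\frac{\delta}{2m}.
\end{equation}
This proves the lemma, because
\[
u=w_1\otimes\dots\otimes w_m+\sum_{i=1}^m\xi_i\otimes\rho_i
\]
and the first term lies in $\bigotimes_{l\in F}W_{cl}$. At the start of stage $i$ we have
\begin{equation}\label{start}
\mu(u_i\otimes\rho_i\otimes\xi)=0.
\end{equation}
For $i=1$ this is the hypothesis. For $i>1$ it is the first part of \eqref{stage} at stage $i-1$.

\emph{Choice of $w_i$.} Let $Y_j=\bigotimes_{l\ne i}\widetilde W_{jl}$ for $j\in C$. For $l\ne i$, choose a projection $\Pi_l$ of $E_l$ onto $\sum_{j\in C'}\widetilde W_{jl}$ that kills $W_{cl}$, and also kills $u_l$ if $l\in F$. It exists because $W_l$ is a direct sum, $u_l\notin W_l$ for $l\in F$, and $\xi_l\notin W_l$ for $l\notin F$. Put $\Pi=\bigotimes_{l\ne i}\Pi_l$ and $\ell(g)=\mu(u_i\otimes\Pi g)$.

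The map $\Pi$ is the identity on $Y_j$ for $j\in C'$. If $m\ge2$, it kills $Y_c$ and $\rho_i\otimes\xi$, through any coordinate in $F\setminus\{i\}$. If $m=1$, then $\rho_1=1$, and $\Pi$ maps $Y_c$, which contains $\xi$, into $\R\xi$. Using \eqref{start} in the second case, we obtain in both cases
\[
\ell=0\ \text{ on }Y_c+\R(\rho_i\otimes\xi),\qquad\ell=\mu(u_i,\cdot)\ \text{ on }Y_j\ \ (j\in C').
\]
Apply Lemma \ref{moves}$(ii)$ to $\ell$, update $\mu$, and adjoin the resulting function $w_i$ to $W_{ci}$. Relation \eqref{star} is preserved, and the first part of \eqref{stage} holds.

\emph{Use of the induction hypothesis.} We have $\xi_i\in E_i\setminus W_i$, since $u_i\notin W_i$ and $w_i\in W_i$. The functional $\mu(\xi_i,\cdot)$ vanishes on $Y_j$ for $j\in C'$, and by \eqref{start} it vanishes at $\rho_i\otimes\xi$. So the hypotheses of the lemma hold for $F\setminus\{i\}$ and $C'$, with $\xi_i$ added to the functions $\xi_l$ and with $\rho_i$ in place of $u$.

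After finitely many steps we obtain $z_j\in\bigotimes_{l\in F\setminus\{i\}}W_{jl}$, $j\in C'$, with
\[
\|\xi_i\|\,\Big\|\rho_i-\sum_{j\in C'}z_j\Big\|<\frac{\delta}{4m}.
\]
For $j\in C'$, the new measure vanishes on $(W_{ji}+\R\xi_i)\otimes Y_j$, where $Y_j$ is now the enlarged space. The spaces $W_{cl}$ have not changed. Hence \eqref{star} still holds.

\emph{Adjoining copies.} For each $j\in C'$ in turn, adjoin a copy $\xi_{ij}$ of $\xi_i$ to $W_{ji}$. This preserves \eqref{star}, because $\mu(\xi_{ij},\cdot)=\mu(\xi_i,\cdot)=0$ on $Y_j$. The $z_j$ are already fixed, so the copies can be chosen with
\[
\sum_{j\in C'}\|\xi_{ij}-\xi_i\|\,\|z_j\|<\frac{\delta}{4m}.
\]
Then $\sum_{j\in C'}\xi_{ij}\otimes z_j$ is within $\delta/(2m)$ of $\xi_i\otimes\rho_i$, which completes \eqref{stage}.

Finally, every step led to a configuration. For $j\in C$ the required vanishing is contained in \eqref{star}, and for $j\notin C$ the spaces $W_{jl}$ were not changed.
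\end{proof}

Lemma \ref{key} treats elementary tensors. The following standard fact shows that this suffices.

\begin{lemma}\label{hyper}
The kernel of a linear functional $L$ on a tensor product of finite dimensional real spaces is spanned by elementary tensors.
\end{lemma}

\begin{proof}
We may assume that $L(g)=1$ for some $g=g_1\otimes\dots\otimes g_n$. Let $H$ be the span of the elementary tensors in $\ker L$. If two elementary tensors $f,f'$ outside $\ker L$ differ in only one factor, then $f/L(f)-f'/L(f')$ is elementary and belongs to $H$.

Each number $L(f_1\otimes\dots\otimes f_i\otimes g_{i+1}\otimes\dots\otimes g_n)$ is a nonzero polynomial in $(f_1,\dots,f_n)$. So all of them are nonzero on a dense set of tuples. For such a tuple, changing one factor at a time gives $f-L(f)g\in H$, where $f=f_1\otimes\dots\otimes f_n$. By continuity and linearity this holds for every tensor $f$.
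\end{proof}

\begin{proof}[Proof of Theorem \ref{subspaces}]
Let $(h_{it})_{t\ge1}$ span $\mathcal A_i\cap V_i$. These functions separate points. An element of $\M_n$ annihilates every product with a constant factor, so it is determined by its values on the products of the $h_{it}$. In each $X_i$ fix three pairwise disjoint infinite open sets, which exist in any infinite metric space.

Start with $\mu=\mu_0$ and $E_i=W_{ji}=\{0\}$. Round $t$ consists of three operations.
\begin{enumerate}
\item Adjoin $h_{it}$ to $E_i$ for each $i$, if it is not already there.
\item For each pair $(j,i)$ and each of the three open sets $U\subset X_i$, apply Lemma \ref{moves}$(ii)$ with $\ell=-\mu(h_{it},\cdot)$. Update $\mu$ and adjoin $h_{it}+w$ to $W_{ji}$. The result is a configuration, because $\mu(h_{it}+w,\cdot)=0$ on $E_{-i}$.
\item Let $H_t$ be the kernel of $\mu$ on the current space $\bigotimes_iE_i$. By Lemma \ref{hyper} it has a basis of elementary tensors. Apply Lemma \ref{key} to each of them, with $F=[n]$ and $C=\{0,\dots,n\}$. Take $\delta$ so small that every $\tau\in H_t$ ends up within $\|\tau\|/t$ of $\sum_j\bigotimes_iW_{ji}$.
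\end{enumerate}

Let $E_i$ and $W_{ji}$ now denote the unions over all rounds, put $Z=\sum_j\bigotimes_iW_{ji}$, and let $\mu_\infty=\mu_0+\theta$. The bound on $|\theta|$ is \eqref{theta}. Any two points of $X_i$ both lie outside one of the three open sets, and there $h_{it}+w=h_{it}$. So each $W_{ji}$ separates points.

The measure $\mu_\infty$ agrees with each intermediate measure on the tensor product of that stage. Therefore it vanishes on $Z$, and its kernel in $\bigotimes_iE_i$ is the increasing union of the $H_t$. By the third operation, this kernel lies in the uniform closure of $Z$.

If $\lambda\in\M_n$ vanishes on $Z$, it vanishes on that kernel. So $\lambda=c\mu_\infty$ on $\bigotimes_iE_i$ for some $c\in\R$. This space contains all products of the $h_{it}$, and hence $\lambda=c\mu_\infty$.
\end{proof}

\end{document}
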